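# On the exact minimax risk of the nonnegative garrote under an unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonnegative (nn) garrote selects variables and shrinks their coefficients in one step. For an orthogonal design with normal errors, Mohammadi and van de Geer bounded its risk over the unit $l_\rho$-ball, $1<\rho<2$, by a multiple of $(\log n/n)^{1-\rho/2}$. We allow an unknown error density, which need not be symmetric or have any moments, and all $0<\rho<2$. We find the asymptotic minimax risk, whose constant is determined by the Fisher information. It is attained by an nn-garrote, applied to transformed responses, which uses no knowledge of the density or of the ball. The entries of the design have to satisfy a growth condition, and we show that its exponent is sharp.

## 1. Introduction.

A regression equation with many predictors is often improved by dropping some of them and shrinking the others. The nn-garrote of Breiman (1995) does both. We work in the model

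$$y_i=\sum_{j=1}^m\beta_jx_{ij}+\epsilon_i,\quad i=1,\dots,n,\qquad X^TX=nI_m,\tag{1}$$

where the errors are i.i.d. with density $f$. Let $\hat\beta$ be the ordinary least squares (OLS) estimator. The garrote multiplies $\hat\beta_j$ by factors $c_j\ge0$ which minimize $\sum_i(y_i-\sum_jc_j\hat\beta_jx_{ij})^2+2n\lambda^2\sum_jc_j$. This gives

$$\hat\beta_{j,G}=(1-\lambda^2/\hat\beta_j^2)^+\hat\beta_j .$$

For $0<\rho<2$ and $r>0$ put

$$\Theta_\rho(r)=\Big\{\beta:\sum_j|\beta_j|^\rho\le r^\rho\Big\},\qquad s=(r\sqrt n)^\rho,\qquad L=(\log(m/s))^+ .$$

Theorem 1 of Mohammadi and van de Geer states that $E\|\hat\beta_G-\beta\|^2\le k\lambda^{2-\rho}$ on $\Theta_\rho(1)$ for some constant $k$. It assumes standard normal errors, $1<\rho<2$, and $\lambda=c\sqrt{\log n/n}$ with $c>\sqrt8$. Other risk bounds for the garrote and its block version are in Gao (1998) and Cai and Zhou (2009).

For normal errors the best constant is known. Donoho and Johnstone (1994) showed that the minimax risk over sparse balls is asymptotic to $r^\rho(2L/n)^{1-\rho/2}$. Abramovich, Benjamini, Donoho and Johnstone (2006) attained it without knowing the ball, and Jiang and Zhang (2013) extended this to the whole sparse range. Su and Candès (2016) and Guo, Ghosh, Weng and Maleki (2024) found the constant for exactly sparse vectors and Gaussian designs, again with normal errors.

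Less is known for other errors. Averkamp and Houdré (2005) showed, over Besov balls and under moment conditions, that wavelet soft thresholding does as well as with normal errors of the same variance. For heavy tails they kept the rate, with a larger constant. D'Orsi et al. (2021) obtained the optimal rate in sparse regression with symmetric errors and no moments. They need a well-spread design, meaning that $Xh$ is never concentrated on a few observations when $h$ is nearly sparse.

When $m$ is fixed, the efficiency bound is given by the Fisher information $I_f=\int f'^2/f$, and one Newton step from a pilot estimator attains it (Stone (1975), Bickel (1982)). That argument uses a pilot whose fitted values are close to the true ones. Over $\Theta_\rho(1)$ with $\rho>1$ this cannot be guaranteed. For the Walsh–Hadamard design with $m=n$, the vector with all entries $n^{-1/\rho}$ lies in the ball, and it moves a single observation by $n^{1-1/\rho}$. This design is also not well spread at sparsity $\sqrt n$ and above.

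In this paper we prove that the minimax risk is nevertheless asymptotic to

$$R_n=r^\rho\Big(\frac{2L}{nI_f}\Big)^{1-\rho/2},\tag{2}$$

and that an nn-garrote on transformed responses attains it without knowing $f$, $\rho$ or $r$ (Theorem 1). For the unit ball the only condition on the orthogonal design is $\max x_{ij}^2\le n^\gamma$ with $\gamma<1-\rho/2$. We then show that the OLS-based garrote misses (2) for every symmetric non-normal $f$ (Theorem 2), and that for $\gamma>1-\rho/2$ even the rate can fail, for all estimators (Theorem 3).

## 2. Minimaxity of the nonnegative garrote estimator.

Put $U=X/\sqrt n$, $\theta=\sqrt n\beta$, $\mu=\max|U_{ij}|$ and $\ell=\log n$. Then $y=U\theta+\epsilon$, $\|Uh\|=\|h\|$ and $\mu^2\ge1/n$. Here $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts nonzero entries, and scalar functions act on vectors coordinatewise unless stated otherwise. If $\beta\in\Theta_\rho(r)$, then $\sum|\theta_j|^\rho\le s$, so for $x>0$

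$$\big\||\theta|\wedge x\big\|^2\le sx^{2-\rho},\qquad \#\{j:|\theta_j|>x\}\le sx^{-\rho}.\tag{3}$$

We keep $f$ and $\rho$ fixed, while $m$, $X$ and $r$ may depend on $n$. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $\beta$. Statements for large $n$ are uniform over the ball.

We shall use the following known fact (Boucheron, Lugosi and Massart (2013), Theorems 5.6 and 6.10).

**Concentration lemma.** *Let $\xi$ be a standard normal vector, or have independent coordinates, each confined to an interval of length 2. If $F$ is convex and $a$-Lipschitz, then $P(F(\xi)>EF(\xi)+ax)\le e^{-x^2/8}$ for $x>0$.*

For $N$ arbitrarily dependent variables $F_1,\dots,F_N$ of this form, a union bound gives

$$E\max_k\big((F_k-EF_k)^+\big)^2\le8a^2(1+\log N).\tag{4}$$

We begin with two deterministic properties of the garrote function $g_u(x)=(1-u^2/x^2)^+x$. Given $S\subset\{1,\dots,m\}$, define

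$$\Delta_u(z)^2=\sum_{j\in S}z_j^2+\sum_{j\notin S}\big((|z_j|-u)^+\big)^2 .$$

Thus $\Delta_u$ is the distance to the convex set $K_u=\{z:z_S=0,\ \|z\|_\infty\le u\}$. It is convex and 1-Lipschitz.

**Lemma 1.** *Let $t,\vartheta\in\mathbf R^m$, $S\supset\{j:|\vartheta_j|>1\}$ and $u\ge1$. Then*

$$\|g_u(t)-\vartheta\|\le\big\||\vartheta|\wedge u\big\|+2\Delta_u(t-\vartheta).$$

**Proof.** The function $g_u$ is nondecreasing and 2-Lipschitz. So it suffices to show that $|g_u(\vartheta_j+z_j)-\vartheta_j|\le|\vartheta_j|\wedge u$ for $z\in K_u$. For $j\in S$ we have $z_j=0$, and this follows from the formula for $g_u$. For $j\notin S$ we have $g_u(z_j)=0$, so $g_u(\vartheta_j+z_j)$ lies between $0$ and $2\vartheta_j$, and $|\vartheta_j|\le1\le u$. □

We choose the threshold by a step-up rule in the spirit of Benjamini and Hochberg (1995) and Abramovich et al. (2006). Let $p(u)=4me^{-u^2/2}$, and let $\hat u(t)$ be the smallest integer $u\ge1$ with

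$$1+\#\{j:|t_j|>u+2\}\ge3p(u).$$

Put $u_*=\lfloor\sqrt{2L}\rfloor+1$, so that $p(u_*)\le4s$.

**Lemma 2.** *Let $t,\vartheta,S$ be as in Lemma 1 and $Z\ge0$. Suppose that $\Delta_u(t-\vartheta)\le\sqrt{p(u)}+Z$ for $u=1,\dots,u_*$. Then $\hat u=\hat u(t)$ satisfies*

$$\|g_{\hat u}(t)-\vartheta\|\le\big\||\vartheta|\wedge(u_*+2)\big\|+12\big(\sqrt{1+|S|}+\sqrt{p(u_*)}+Z\big).$$

**Proof.** Write $\Delta_u=\Delta_u(t-\vartheta)$ and $Z'=Z+\sqrt{p(u_*)}$. Since $\Delta_u$ is nonincreasing in $u$, we have $\Delta_u\le\sqrt{p(u)}+Z'$ for all integers $u\ge1$. Each $j\notin S$ with $|t_j|>u+2$ contributes at least 1 to $\Delta_u^2$. Hence $3p(\hat u)\le1+|S|+2p(\hat u)+2Z'^2$, and so

$$\Delta_{\hat u}\le\sqrt{1+|S|}+(1+\sqrt2)Z'.$$

Let $\chi(x)=((|x|\wedge\hat u)-u_*-2)^+$. Then $\chi(x)\le\sum_{u_*\le u<\hat u}1(|x|>u+2)$, and the minimality of $\hat u$ gives

$$\|\chi(t)\|\le\sum_{u\ge u_*}\sqrt{3p(u)}\le4\sqrt{p(u_*)}.$$

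The function $\chi$ is 1-Lipschitz and $\chi(\vartheta_j)=0$ off $S$, so $\|\chi(\vartheta)\|\le\|\chi(t)\|+\Delta_{\hat u}$. Now apply Lemma 1, using $|x|\wedge\hat u\le(|x|\wedge(u_*+2))+\chi(x)$. □

These lemmas settle the normal case, for every orthogonal design.

**Corollary 1.** *Let the errors be standard normal, $s\ge1$ and $\beta\in\Theta_\rho(r)$. For fixed $u=\sqrt n\lambda\ge1$,*

$$\big(nE\|\hat\beta_G-\beta\|^2\big)^{1/2}\le\sqrt s\,u^{1-\rho/2}+2\sqrt{s+p(u)} .$$

*For $\lambda=\hat u(U^Ty)/\sqrt n$, the left side is at most $\sqrt s\,(u_*+2)^{1-\rho/2}+C\sqrt{s+\log u_*}$.*

**Proof.** The vector $\zeta=U^T\epsilon$ is standard normal. Take $S=\{j:|\theta_j|>1\}$. Integrating $P(|\zeta_j|>x)\le2e^{-x^2/2}$ gives $E\Delta_u(\zeta)^2\le s+p(u)$. Lemma 1 and (3) give the first claim. For the second, use Lemma 2 and (4) with $Z=\sqrt s+\max_{u\le u_*}(\Delta_u(\zeta)-E\Delta_u(\zeta))^+$. □

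**Remark 1.** In particular, the bound of Mohammadi and van de Geer holds with $k=1+o(1)$ for all $0<\rho<2$ and $c\ge\sqrt{2-\rho}$. The second claim is a garrote version of the result of Jiang and Zhang (2013), who require a Lipschitz constant below 2. The main work lies in removing normality.

Let $J=\lceil\log\log(m+2)\rceil$. In Lemmas 3–8 we assume $\beta\in\Theta_\rho(r)$, $s\ge J^3$, and the following two conditions.

**(D)** For some $\kappa>0$ and all large $n$, $s\max_{i,j}x_{ij}^2\le n^{1-\kappa}$.

**(F)** The density $f$ is absolutely continuous, $I_f<\infty$, and $E\tanh\epsilon_1=0$.

The last equation fixes the location of $f$, in place of a mean which may not exist. Every symmetric density satisfies it. Condition (D) reads $s\mu^2\le n^{-\kappa}$, and it implies $s\le n$ and $\kappa\le1$.

Put $\delta=e^{-\sqrt\ell}$, $H=\exp(\ell^{3/2})$ and $\mathcal L=\mathbf Z^m\cap[-H,H]^m$. We measure errors in fitted values by

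$$\Gamma(x)=(|x|\vee\delta)^2(|x|\wedge1)^2\quad(x\in\mathbf R),\qquad\Gamma(d)=\sum_i\Gamma(d_i)\quad(d\in\mathbf R^n).$$

This function increases with $|x|$, and $\Gamma(ax)\le a^4\Gamma(x)$ for $a\ge1$. Hence $\Gamma(x+x')\le16(\Gamma(x)+\Gamma(x'))$. Also

$$\max(\delta^2x^2,\ x^2\wedge x^4)\le\Gamma(x)\le\min(x^2,\ x^4+\delta^2x^2).\tag{5}$$

The next lemma shows that $o(s)$ nonzero coefficients suffice to make $\Gamma$ of order $o(s)$.

**Lemma 3.** *For large $n$ there is a $\bar\theta\in\mathcal L$ with $\|\bar\theta\|_0+\Gamma(U(\theta-\bar\theta))\le Cs/\ell^6$.*

**Proof.** Let $\eta=\ell^{-6/(2-\rho)}$, $a=\lceil\ell^{12/\rho}/\eta\rceil$ and $Q=\{j:|\theta_j|>\eta\}$. Let $\theta'$ equal $\theta$ on $Q$ and zero elsewhere. By (3), $|Q|\le s\eta^{-\rho}$ and $\|\theta-\theta'\|^2\le s/\ell^6$.

Round each $\theta'_j$ at random, independently and without bias, to a neighbouring multiple of $a$. The result $\bar\theta$ lies in $\mathcal L$, because $s^{1/\rho}+a\le H$. For $j\in Q$,

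$$P(\bar\theta_j\ne0)=1\wedge(|\theta_j|/a)\le(|\theta_j|/a)^{\rho/2}\le|\theta_j|^\rho(a\eta)^{-\rho/2},$$

so $E\|\bar\theta\|_0\le s/\ell^6$.

The vector $z=\theta'-\bar\theta$ is supported on $Q$ and has independent centred entries bounded by $a$. Therefore

$$E(Uz)_i^4\le3a^4\Big(\sum_{j\in Q}U_{ij}^2\Big)^2\le3a^4|Q|\mu^2\sum_{j\in Q}U_{ij}^2 .$$

Summing over $i$ and using (5), we get $E\Gamma(Uz)\le3a^4|Q|^2\mu^2+\delta^2a^2|Q|$. Since $a$ and $|Q|/s$ are bounded by powers of $\ell$, this is at most $s/\ell^6$ for large $n$, by (D). Finally, $\Gamma(U(\theta-\bar\theta))\le16(\|\theta-\theta'\|^2+\Gamma(Uz))$. So the claim holds in expectation, and hence for some outcome. □

Let $\mathcal A_N$ be the class of nonempty sets $\{i:(Uz)_i>1\}$ with $z\in\mathbf R^m$ and $\|z\|_0\le N$. Half-spaces in $\mathbf R^N$ have VC dimension $N+1$, so Sauer's lemma gives $|\mathcal A_N|\le m^N(n+1)^{N+1}\le(n+1)^{3N}$.

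High level sets of $Uh$ can be approximated in $\mathcal A_N$ with small $N$. The proof is Maurey's sampling argument, as used for bounded orthogonal systems by Rudelson and Vershynin (2008).

**Lemma 4.** *Let $n\ge3$, $v=Uh$ and $0<5M<\max_iv_i$. There are an integer $N\le\|h\|_0\min(1,\,5\ell\mu^2\|v\|^2/M^2)$ and a set $A\in\mathcal A_N$ with*

$$\{i:v_i>5M\}\subset A\subset\{i:v_i>3M\}.$$

**Proof.** The set $\{i:v_i>4M\}$ works with $N=\|h\|_0$. For the other bound let $N=\lceil4\ell\mu^2\|h\|_1^2/M^2\rceil$. Since $\mu\|h\|_1>5M$ and $\|h\|_1^2\le\|h\|_0\|v\|^2$, we have $N\le5\ell\mu^2\|h\|_0\|v\|^2/M^2$.

Let $z$ be the average of $N$ independent vectors, each equal to $\|h\|_1\mathrm{sign}(h_j)$ times the $j$th unit vector with probability $|h_j|/\|h\|_1$. By Hoeffding's inequality, $P(|(Uz)_i-v_i|\ge M)\le2/n^2$. So some outcome has $\|Uz-v\|_\infty<M$. Take $A=\{i:(Uz)_i>4M\}$. □

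Our pilot asks that the residuals be balanced on every sparse half-space. The idea is related to the regression depth of Rousseeuw and Hubert (1999) and the multiresolution criterion of Davies and Kovac (2001). With $\phi=\tanh$, define

$$D(b)=\sup\ (M\vee\delta)\Big(|A|^{-1/2}\sum_{i\in A}\phi\big(\pm(y-Ub)_i-M\big)-\ell\sqrt N\Big)^+ .$$

The supremum is over the common sign $\pm$, $M>0$, $N\ge1$ and $A\in\mathcal A_N$. Let $\tilde\theta$ minimize $D(b)^2+\|b\|_0$ over $b\in\mathcal L$. Ties, here and below, are broken in a fixed order.

**Lemma 5.** *For large $n$, with probability at least $1-e^{-\ell^2/3}$, $\tilde\theta$ belongs to the nonrandom set*

$$\mathcal B=\{b\in\mathcal L:\ \|b\|_0\le s/\ell^2,\ \Gamma(U(\theta-b))\le s/\ell^2\}.$$

**Proof.** Let $F$ be the error distribution function and $F_A$ the empirical one of $(\epsilon_i)_{i\in A}$. By Massart (1990), $P(\sup|F_A-F|>x)\le2e^{-2|A|x^2}$. The total variation of $\phi$ is 2. So, outside an event of probability $\sum_{N\ge1}2(n+1)^{3N}e^{-N\ell^2/2}\le e^{-\ell^2/3}$,

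$$\Big|\sum_{i\in A}\big(\phi(\pm\epsilon_i+x)-E\phi(\pm\epsilon_i+x)\big)\Big|\le\ell\sqrt{N|A|}\tag{6}$$

for all $x$, $N$ and $A\in\mathcal A_N$. Assume (6) from now on. The functions $M\mapsto E\phi(\pm\epsilon_1+M)$ vanish at zero and have a continuous positive derivative. They are therefore at least $c(M\wedge1)$ for $M>0$.

Take $\bar\theta$ from Lemma 3. Put $e=U(\theta-\bar\theta)$ and $G=\|\bar\theta\|_0+\Gamma(e)\le Cs/\ell^6$. For $M>0$ let $w_i=2(|e_i|\wedge1)1(|e_i|>M)$. Since $\phi$ is increasing, 1-Lipschitz and bounded by 1,

$$\phi(x\pm e_i-M)-w_i\le\phi(x)\le\phi(x\pm e_i+M)+w_i .\tag{7}$$

By the Cauchy–Schwarz inequality, $|A|^{-1/2}\sum_{i\in A}w_i\le2\sqrt{\Gamma(e)}/(M\vee\delta)$. Hence (6) and (7) give $D(\bar\theta)^2\le4\Gamma(e)$, and so

$$D(\tilde\theta)^2+\|\tilde\theta\|_0\le4G.\tag{8}$$

Let $h=\bar\theta-\tilde\theta$ and $v=Uh$. Then $\|h\|_0\le5G$ and $y-U\tilde\theta=\epsilon+e+v$. Fix a sign and $M>0$ with $5M<\max_i(\pm v_i)$, and take $N,A$ from Lemma 4 applied to $\pm h$. For $i\in A$, (7) gives

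$$\phi(\pm(y-U\tilde\theta)_i-M)\ge\phi(\pm\epsilon_i\pm e_i+2M)\ge\phi(\pm\epsilon_i+M)-w_i .$$

Sum over $A$. Bound the left side from above by (8) and the right side from below by (6). After multiplying by $(M\vee\delta)|A|^{-1/2}$ we obtain

$$c\sqrt{|A|\Gamma(M)}\le4\sqrt G+2\ell(M\vee\delta)\sqrt N .$$

By Lemma 4, $(M\vee\delta)^2N$ is at most $5G$ if $M\le1$, and at most $25\ell\mu^2G\|v\|^2$ if $M>1$. Thus, for every $M>0$,

$$\#\{i:|v_i|>5M\}\,\Gamma(M)\le CW,\qquad W=\ell^2G+\ell^3\mu^2G\|v\|^2 .$$

It follows that the $i$th largest of the numbers $\Gamma(v_1),\dots,\Gamma(v_n)$ is at most $CW/i$. Summing over $i$ and using (5),

$$\Gamma(v)\le C\ell^3G+C\ell^4\mu^2G\delta^{-2}\,\Gamma(v).$$

The coefficient of $\Gamma(v)$ on the right tends to zero by (D). Hence $\Gamma(v)\le Cs/\ell^3$, and $\Gamma(e+v)\le s/\ell^2$ for large $n$. Together with (8) this proves the lemma. □

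For large $n$, $b\in\mathcal B$ and $d=U(\theta-b)$, counting, (5) and (D) give

$$\log|\mathcal B|\le\frac s{\ell^2}\log(m(2H+1))\le\frac{Cs}{\sqrt\ell},\qquad\|d\|\le\frac{\sqrt s}{\ell\delta},\qquad\frac{\|d\|}{\sqrt n}\le\mu\|d\|\le n^{-\kappa/3}.\tag{9}$$

So a union bound over $\mathcal B$ costs only $o(s)$, and the sample need not be split. This is a high-dimensional form of Le Cam's discretization of the pilot (van der Vaart (1998), Section 5.7).

We estimate the score through the variational description of the Fisher information (Huber (1981)). Take a countable set of nonzero functions which is dense in $C_c^\infty(\mathbf R)$ for the norm $\sup|\psi|+\sup|\psi'|$. Multiply each by a positive constant so that $|\psi|,|\psi'|,|\psi''|\le1$. Call them $\psi_2,\psi_3,\dots$, and let $\psi_1=\tanh$.

Put $a_k=E\psi_k'(\epsilon_1)$ and $\sigma_k^2=\mathrm{Var}\,\psi_k(\epsilon_1)$. Integration by parts shows that $a_k$ is the covariance of $\psi_k(\epsilon_1)$ and $-(f'/f)(\epsilon_1)$. Since $C_c^\infty$ is dense in $L^2(f)$,

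$$a_k^2\le I_f\sigma_k^2,\qquad\inf_{k:\,a_k>0}\sigma_k^2/a_k^2=1/I_f.\tag{10}$$

Let $\hat\epsilon=y-U\tilde\theta$. Let $\bar\psi_k$ and $\hat\sigma_k^2$ be the empirical mean and variance of the $\psi_k(\hat\epsilon_i)$. Put

$$\hat a_k=\max\Big(\frac1n,\ \frac1n\sum_i\psi_k'(\hat\epsilon_i)\Big),\qquad\hat\tau^2=\min_{k\le J}\frac{\hat\sigma_k^2+J^{-2}}{\hat a_k^2},$$

and let $\hat k$ attain the minimum. The transformed responses are

$$y_i^*=(U\tilde\theta)_i+\frac{\psi_{\hat k}(\hat\epsilon_i)-\bar\psi_{\hat k}}{\hat a_{\hat k}}+\frac{\bar\psi_1}{\hat a_1}.$$

Our estimator is the nn-garrote for the data $(X,y^*)$. With $T=U^Ty^*$ and $\hat\beta^*=T/\sqrt n$, it is

$$\hat\beta^*_{j,G}=\Big(1-\frac{\hat\lambda^2}{(\hat\beta^*_j)^2}\Big)^+\hat\beta_j^*,\qquad\hat\lambda=\frac{\hat\tau\,\hat u(T/\hat\tau)}{\sqrt n}.\tag{11}$$

It is a function of $X$ and $y$ alone. Lemma 6 controls the scale $\hat\tau$.

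**Lemma 6.** *For large $n$ there is an event $\mathcal E$, with $P(\mathcal E^c)\le e^{-\ell^2/4}$, on which $\tilde\theta\in\mathcal B$,*

$$\max_{k\le J}\big(|\hat a_k-a_k^+|+|\hat\sigma_k^2-\sigma_k^2|\big)\le\nu:=Cn^{-\kappa/3},\qquad\text{and}\qquad1/I_f\le\hat\tau^2\le\tau_n^2 .$$

*Here $\tau_n$ is nonrandom and bounded, and $\limsup\tau_n^2\le1/I_f$ if $m\to\infty$.*

**Proof.** Let $\mathcal E$ be the event that $\tilde\theta\in\mathcal B$ and that, for all $k\le J$, the averages of $\psi_k(\epsilon_i)$, $\psi_k(\epsilon_i)^2$ and $\psi_k'(\epsilon_i)$ are within $\ell/\sqrt n$ of their expectations. Lemma 5 and Hoeffding's inequality bound $P(\mathcal E^c)$. On $\mathcal E$, replacing $\epsilon$ by $\hat\epsilon$ changes these averages by at most $2n^{-\kappa/3}$, by (9). This gives the first inequality.

By (10) and $J^2\nu\to0$, we have $\hat a_k^2\le I_f\hat\sigma_k^2+C\nu\le I_f(\hat\sigma_k^2+J^{-2})$. So $\hat\tau^2\ge1/I_f$. For the upper bound take

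$$\tau_n^2=\min_{k\le J,\ a_k>\nu}\frac{\sigma_k^2+2J^{-2}}{(a_k-\nu)^2}.$$

It is bounded because $a_1>0$, and the last claim follows from (10). □

We can now verify the hypothesis of Lemma 2 for the transformed responses.

**Lemma 7.** *Let $S=\{j:|\theta_j|>I_f^{-1/2}\}$. For large $n$ there is a variable $Z\ge0$ with $EZ^2\le Cs$ such that, on $\mathcal E$,*

$$\Delta_u\big((T-\theta)/\hat\tau\big)\le\sqrt{p(u)}+Z,\qquad u=1,\dots,u_*.$$

**Proof.** First fix $b\in\mathcal B$ and $k\le J$, and let $d=U(\theta-b)$. Write

$$\psi_k(\epsilon_i+d_i)=E\psi_k(\epsilon_1)+a_kd_i+q_i^{b,k}+\xi_i^{b,k},\qquad\xi_i^{b,k}=\psi_k(\epsilon_i+d_i)-E\psi_k(\epsilon_i+d_i).\tag{12}$$

Taylor's formula gives $|q_i^{b,k}|\le\min(d_i^2/2,2|d_i|)$. Hence $\|q^{b,k}\|^2\le4\Gamma(d)\le4s/\ell^2$.

The $\xi_i^{b,k}$ are independent and centred. Each lies in an interval of length 2 and has standard deviation at most $\sigma_k+|d_i|$. Put $\zeta=U^T\xi^{b,k}$ and $\omega_k^2=\sigma_k^2+J^{-2}/2\le3/2$. By (9), for large $n$,

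$$\mathrm{Var}\,\zeta_j+\mu\ell\le(\sigma_k+\mu\|d\|)^2+\mu\ell\le\omega_k^2 .$$

The summands of $\zeta_j$ are bounded by $2\mu$, so Bernstein's inequality gives $P(|\zeta_j|>\omega_kx)\le2e^{-x(x\wedge\ell)/2}$. Integrating, we get $E((|\zeta_j|/\omega_k-u)^+)^2\le4e^{-u^2/2}+1/n$. Thus $F_{b,k,u}=\Delta_u(\zeta/\omega_k)$ satisfies

$$EF_{b,k,u}\le\sqrt{p(u)}+\sqrt{1+|S|}.$$

It is a convex, $\sqrt2J$-Lipschitz function of $\xi^{b,k}$.

Let $\Pi$ be the orthogonal projection of $\mathbf R^n$ on the constant vectors. Then $E\|\Pi\xi^{b,k}\|\le1$. Define

$$Y_1=\max_{b,k}\|\Pi\xi^{b,k}\|,\qquad Y_2=\max_{b,k,\,u\le u_*}(F_{b,k,u}-EF_{b,k,u})^+ .$$

By (4), (9) and $\log u_*\le CJ$,

$$E(J^2Y_1^2+Y_2^2)\le CJ^2\big(1+\log(|\mathcal B|Ju_*)\big)\le CJ^2s/\sqrt\ell+CJ^3\le Cs.\tag{13}$$

Now work on $\mathcal E$. Take $b=\tilde\theta$ and $k=\hat k$, and drop the superscript $b$. By (12) and $E\psi_1(\epsilon_1)=0$,

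$$y^*-U\theta=-d+\frac{(I_n-\Pi)(a_kd+q^k+\xi^k)}{\hat a_k}+\frac{\Pi(a_1d+q^1+\xi^1)}{\hat a_1}.$$

We have $\hat a_1\ge c$ and $\hat a_k\ge1/(J\tau_n)>\nu$. In particular $a_k>0$ and $|\hat a_k-a_k|\le\nu$. Also $\nu\|d\|\le\sqrt s/\ell$ by (9). Therefore

$$y^*-U\theta=\xi^k/\hat a_k+w,\qquad\|w\|\le CJ(\sqrt s/\ell+Y_1).$$

Since $\hat a_k\hat\tau=(\hat\sigma_k^2+J^{-2})^{1/2}\ge\omega_k$, it follows that

$$\Delta_u\big((T-\theta)/\hat\tau\big)\le F_{b,k,u}+\sqrt{I_f}\,\|w\|.$$

Take $Z=\sqrt{1+|S|}+Y_2+CJ(\sqrt s/\ell+Y_1)$, and use (3) and (13). □

The last lemma serves the lower bound. It carries Le Cam's expansion of the root density (van der Vaart (1998), Chapter 7) to shifts of order $\sqrt{\log n}$. We set $f'/f=0$ where $f=0$, and assume

$$\int(f'/f)^2\log(2+|f'/f|)\,f<\infty.\tag{14}$$

The normal, Laplace, logistic, Student and Cauchy densities all satisfy (14).

**Lemma 8.** *Assume (14). Fix $\eta\in(0,1/3)$, and let $t\to\infty$ with $t^2=O(\ell)$. Let $P_t$ be the law of $(\epsilon_i+tU_{ij})_{i\le n}$. Then, uniformly in $j$ and in Borel sets $B$,*

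$$P_t(B)\le e^{(1+\eta)I_ft^2/2}P_0(B)+o(1).$$

**Proof.** The function $q=\sqrt f$ is locally absolutely continuous with $q'=(f'/f)q/2$, as is seen by differentiating $\sqrt{f+c}$ and letting $c\downarrow0$. Put $h_i=tU_{ij}$ and $W_i=q(\epsilon_i+h_i)/q(\epsilon_i)-1$. Then $\sum h_i^2=t^2$ and

$$EW_i^2\le\int(q(x+h_i)-q(x))^2dx=-2EW_i\le I_fh_i^2/4.\tag{15}$$

We first show that $P(\max_i|W_i|>\eta)\to0$. Let $K=\eta/(2t\mu)$, which exceeds $n^{\kappa/3}$ for large $n$. Put

$$\Omega_i(x)=\sup_{|z|\le|h_i|}|q(x+z)-q(x)|,\qquad G_i(x)=\int_{x-|h_i|}^{x+|h_i|}|q'|\,1(|f'/f|>K).$$

Splitting $q'$ according to whether $|f'/f|\le K$ gives $\Omega_i\le(\eta/4)(q+\Omega_i)+G_i$. Where $\Omega_i>\eta q$, this implies $\Omega_i\le2G_i$, and hence $f\le4G_i^2/\eta^2$. By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\sum_iP(|W_i|>\eta)\le\frac4{\eta^2}\sum_i\int G_i^2\le\frac{4t^2}{\eta^2}\int(f'/f)^21(|f'/f|>K)f .$$

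This tends to zero by (14), because $t^2=O(\log K)$.

If $\max|W_i|\le\eta$, then $2\sum\log(1+W_i)\ge V$, where $V=\sum(2W_i-(1+\eta)(W_i^2\wedge1))$. By (15), $EV\ge-(1+\eta/2)I_ft^2/2$ and $\mathrm{Var}\,V\le4I_ft^2$. Chebyshev's inequality now shows that $\prod(1+W_i)^2\ge e^{-(1+\eta)I_ft^2/2}$ with probability tending to one. The claim follows from

$$P_0(B)\ge E\Big[1(\epsilon+h\in B)\prod_i(1+W_i)^2\Big].\qquad\square$$

Donoho and Johnstone (1994) obtained their formula for normal errors when the ball is sparse but has room for many coefficients of the size of the threshold, that is, when

$$m/s\to\infty,\qquad s/L^{\rho/2}\to\infty.\tag{16}$$

We work in the same range, and we use their sparse two-point prior for the lower bound.

**Theorem 1.** *Consider model (1) with $0<\rho<2$, and assume (D), (F) and (16). Then the nn-garrote (11) satisfies*

$$\sup_{\beta\in\Theta_\rho(r)}E\|\hat\beta_G^*-\beta\|^2\le(1+o(1))R_n,\qquad R_n=r^\rho\Big(\frac{2\log(m/s)}{nI_f}\Big)^{1-\rho/2}.$$

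*If (14) also holds, then*

$$\inf_{\check\beta}\sup_{\beta\in\Theta_\rho(r)}E\|\check\beta-\beta\|^2=(1+o(1))R_n,$$

*where the infimum is over all estimators, including those which know $f$, $\rho$ and $r$.*

**Proof.** By (16), $m\to\infty$ and $s\ge c(\log m)^{\rho/2}\ge J^3$ for large $n$, so the lemmas apply. Let $\hat\theta=\sqrt n\hat\beta_G^*=\hat\tau g_{\hat u}(T/\hat\tau)$.

On $\mathcal E$ we apply Lemma 2 with $t=T/\hat\tau$, $\vartheta=\theta/\hat\tau$, and $S,Z$ from Lemma 7. This $S$ is admissible because $\hat\tau\ge I_f^{-1/2}$. With (3) we obtain

$$\|\hat\theta-\theta\|\le\sqrt s\,\big(\tau_n(u_*+2)\big)^{1-\rho/2}+C(\sqrt s+Z).$$

We always have $\|\hat\theta\|\le\|y^*\|\le\sqrt nH+3n^{3/2}$ and $\|\theta\|\le n^{1/\rho}$. So $\mathcal E^c$ contributes at most $H^3e^{-\ell^2/4}=o(1)$ to $E\|\hat\theta-\theta\|^2$. Therefore

$$\big(E\|\hat\theta-\theta\|^2\big)^{1/2}\le\sqrt s\,\big\{(\tau_n\sqrt{2L})^{1-\rho/2}+C\big\}.\tag{17}$$

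Since $L\to\infty$, $\limsup\tau_n^2\le1/I_f$ and $nR_n=s(2L/I_f)^{1-\rho/2}$, this proves the upper bound.

For the lower bound fix $\eta\in(0,1/3)$, and put

$$t=(1-\eta)\sqrt{2L/I_f},\qquad k=s/t^\rho,\qquad\pi=(1-\eta)k/m .$$

Then $k\to\infty$, and $\pi\le e^{-L}$ for large $n$. Let the $\theta_j$ be independent, equal to $t$ with probability $\pi$ and to 0 otherwise. Let $A_j$ be the event that at most $k-1$ of the coordinates other than $\theta_j$ are nonzero. Then $P(A_j)\to1$, and on $A_j$ the parameter lies in the ball.

Take any estimator $\check\theta$ and condition on the coordinates other than $\theta_j$. After their contribution is subtracted, the data have law $P_0$ or $P_t$. With $B=\{|\check\theta_j|>\eta t\}$, the conditional risk for $\theta_j$ is at least

$$(1-\pi)\eta^2t^2P_0(B)+\pi(1-\eta)^2t^2P_t(B^c).$$

We have $(1+\eta)I_ft^2/2\le(1-\eta)L$, and $(1-\pi)\eta^2\ge\pi e^{(1-\eta)L}$ for large $n$. By Lemma 8 the first term is thus at least $\pi t^2(P_t(B)-o(1))$. So the conditional risk is at least $(1-o(1))\pi(1-\eta)^2t^2$. Consequently the maximal risk of $\check\theta$ over the ball is at least

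$$\sum_jE\big[1_{A_j}(\check\theta_j-\theta_j)^2\big]\ge(1-o(1))(1-\eta)^3st^{2-\rho}.$$

Divide by $n$ and let $\eta\downarrow0$. □

**Corollary 2.** *Let $r=1$, assume (F), and let $\max x_{ij}^2=O(n^\gamma)$ with $\gamma<1-\rho/2$. For every sequence $m\le n$, the maximal risk of $\hat\beta_G^*$ over $\Theta_\rho(1)$ is $O((\log n/n)^{1-\rho/2})$. If (14) holds and $\log m/\log n\to\alpha>\rho/2$, then this maximal risk and the minimax risk are both asymptotic to*

$$\Big(\frac{(2\alpha-\rho)\log n}{nI_f}\Big)^{1-\rho/2}.$$

**Proof.** Here $s=n^{\rho/2}$, so (D) holds and $s\ge J^3$ for large $n$. Inequality (17) needs only these facts and (F), and it gives the first claim. The second follows from Theorem 1. □

The next theorem shows that tuning $\lambda$ cannot replace the transformation of the responses.

**Theorem 2.** *Assume (D), (F) and (16), and let $f$ be symmetric with variance $\sigma^2$. Let $\hat\beta_G$ be the OLS-based garrote with any nonrandom $\lambda=\lambda_n$. If $\sigma=\infty$, its risk is infinite. Otherwise*

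$$\sup_{\beta\in\Theta_\rho(r)}E\|\hat\beta_G-\beta\|^2\ge(1-o(1))(\sigma^2I_f)^{1-\rho/2}R_n .$$

By the equality case of the Cramér–Rao bound, $\sigma^2I_f>1$ unless $f$ is normal. For Laplace errors it equals 2.

**Proof.** Put $u=\sqrt n\lambda$ and $\zeta=U^T\epsilon$. If $\sigma=\infty$, then $E\zeta_j^2=\infty$, and the claim follows from $|g_u(x)-x|\le u$. Let $\sigma<\infty$ and fix $\eta\in(0,1/3)$.

Suppose $u\ge(1-\eta)\sigma\sqrt{2L}$. Put $t=(1-2\eta)\sigma\sqrt{2L}$, and let $\lfloor s/t^\rho\rfloor$ coordinates of $\theta$ equal $t$ and the rest zero. By Chebyshev's inequality, each is estimated by zero with probability $1-o(1)$. The risk for $\theta$ is then at least $(1-o(1))st^{2-\rho}$.

Otherwise $u+1\le x:=(1-\eta/2)\sigma\sqrt{2L}$ for large $n$, and we take $\theta=0$. Fix $K$ so large that a standard normal variable exceeds $K$ with probability greater than $e^{-(1+\eta/2)K^2/2}$. Let $N=\lceil x^2/(\sigma K)^2\rceil$, so that $N\mu^2\to0$.

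For each $j$, divide the rows into $N$ groups, in each of which $\sum U_{ij}^2$ is within $\mu^2$ of $1/N$. By Lindeberg's theorem, for large $n$ every group sum $\sum U_{ij}\epsilon_i$ exceeds $\sigma K/\sqrt N$ with probability at least $e^{-(1+\eta/2)K^2/2}$. By independence,

$$P(\zeta_j>x)\ge e^{-(1+\eta/2)NK^2/2}\ge ce^{-(1-\eta/2)L}.$$

On this event $g_u(\zeta_j)\ge1$. So the risk for $\theta$ is at least $cse^{\eta L/2}$, which is of larger order than $nR_n$. Let $\eta\downarrow0$. □

Finally, the exponent in Corollary 2 cannot be increased, whichever estimator is used.

**Theorem 3.** *Let the errors be standard Cauchy and $1-\rho/2<\gamma<1$. For $m=n$ a power of 2, there are orthogonal designs with $\max x_{ij}^2\le n^\gamma$ such that, for large $n$,*

$$\inf_{\check\beta}\sup_{\beta\in\Theta_\rho(1)}E\|\check\beta-\beta\|^2\ge c\,n^{-(1-\gamma)(2-\rho)/\rho}.$$

*This exceeds $R_n$ by a positive power of $n$.*

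**Proof.** Let $b$ be the power of 2 in $[n^{1-\gamma},2n^{1-\gamma})$. Let $U$ be block diagonal, with Hadamard blocks of order $b$ divided by $\sqrt b$. Then $x_{ij}^2\le n/b\le n^\gamma$.

Put $a^2=nb^{1-2/\rho}$, so that $a\to\infty$ and $n/a^2\to\infty$. Choose $i_0$ uniformly from $\{1,\dots,n\}$, and let $\theta$ be $a$ times row $i_0$ of $U$. Then $\sum|\theta_j|^\rho=n^{\rho/2}$, so $\beta\in\Theta_\rho(1)$. Moreover $y_i=a1(i=i_0)+\epsilon_i$.

The posterior probabilities $\pi_i$ of $i_0=i$ are proportional to $(1+y_i^2)/(1+(y_i-a)^2)$. This ratio never exceeds $2(1+a^2)$, and it is at least $(1+a^2)/2$ when $y_i\in[a,a+1]$. The number $N$ of indices $i\ne i_0$ with $y_i\in[a,a+1]$ is binomial with mean of order $n/a^2$. Hence $\max\pi_i\le4/N\to0$ in probability.

The Bayes risk for $U\theta$, and so for $\theta$, is therefore $a^2E(1-\sum\pi_i^2)=(1-o(1))a^2$. Dividing by $n$ gives the bound. The last claim holds because $(1-\gamma)/\rho<1/2$. □

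**Remark 2.** The pilot $\tilde\theta$ is defined by an exhaustive search, and we do not claim that it can be computed in polynomial time. Any pilot satisfying Lemma 5 can take its place. The limits in Theorem 1 are for a fixed density, and the boundary case $\gamma=1-\rho/2$ is not covered.

## References

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006), Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, **34**, 584–653.

Averkamp, R. and Houdré, C. (2005), Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.*, **33**, 2164–2193.

Benjamini, Y. and Hochberg, Y. (1995), Controlling the false discovery rate. *J. Roy. Statist. Soc. B*, **57**, 289–300.

Bickel, P. J. (1982), On adaptive estimation. *Ann. Statist.*, **10**, 647–671.

Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities.* Oxford University Press.

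Breiman, L. (1995), Better subset regression using the nonnegative garrote. *Technometrics*, **37**, 373–384.

Cai, T. T. and Zhou, H. H. (2009), A data-driven block thresholding approach to wavelet estimation. *Ann. Statist.*, **37**, 569–595.

Davies, P. L. and Kovac, A. (2001), Local extremes, runs, strings and multiresolution. *Ann. Statist.*, **29**, 1–65.

Donoho, D. L. and Johnstone, I. M. (1994), Minimax risk over $l_p$-balls for $l_q$-error. *Probab. Theory Related Fields*, **99**, 277–303.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021), Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.

Gao, H.-Y. (1998), Wavelet shrinkage denoising using the non-negative garrote. *J. Comput. Graph. Statist.*, **7**, 469–488.

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024), A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

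Huber, P. J. (1981), *Robust Statistics.* Wiley.

Jiang, W. and Zhang, C.-H. (2013), Adaptive threshold estimation by FDR. arXiv:1312.7840.

Massart, P. (1990), The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, **18**, 1269–1283.

Mohammadi, L. and van de Geer, S., On nonnegative garrote estimator in a linear regression model. Manuscript.

Rousseeuw, P. J. and Hubert, M. (1999), Regression depth. *J. Amer. Statist. Assoc.*, **94**, 388–402.

Rudelson, M. and Vershynin, R. (2008), On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, **61**, 1025–1045.

Su, W. and Candès, E. (2016), SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, **44**, 1038–1068.

van der Vaart, A. W. (1998), *Asymptotic Statistics.* Cambridge University Press.
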